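# Linear KL separation for sparse Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jog and Loh proved that a Gaussian model omitting an edge of the true graph is at KL divergence at least $\frac12\log c_{\Theta^*}$ from the truth, where $c_{\Theta^*}>1$ is determined by the weakest true edge. We show that if $m$ edges are omitted and the true graph has maximum degree $\Delta$, this bound may be multiplied by $m/\binom{\Delta+1}{2}$. No further assumption is needed, and the constant is optimal for every $\Delta$. For sufficiently weak edges the optimal factor is $m/\lfloor(\Delta+1)^2/4\rfloor$, and for strong edges we compute the smallest divergence exactly. We also determine the smallest divergence, up to universal constants, as a joint function of $m$, $\Delta$, the edge strength, and the largest eigenvalue of the normalized inverse covariance matrix.

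## I. Introduction

Gaussian graphical models are a standard tool for describing dependence among many variables [2]. In high dimensions, one commonly selects a sparse graph and then fits a distribution supported on it [3], [5]. Guarantees of exact selection often require strong conditions [3], [4], so it is important to understand the price of omitting true edges.

Jog and Loh [1] showed that a single omitted edge forces a constant KL divergence. They also gave an example in which arbitrarily many edges are omitted while the divergence stays bounded, and concluded that their bound is essentially tight. The true graph in that example is complete, however, whereas the graphs of statistical interest are sparse.

We therefore ask how quickly the divergence must grow with the number of omitted edges when the true graph is sparse. Our main result is that the growth is linear, and we find the optimal constant for every maximum degree. The fitted model may be dense, and both models may be arbitrarily ill-conditioned.

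Several earlier results are related to ours. For Ising models with bounded interactions, Santhanam and Wainwright [6, Lemma 4] bound a symmetrized divergence from below using a matching in the edge discrepancy. The idea of accumulating contributions from separate edges appears there. For Gaussian models, the curvature of the log-determinant gives a local quadratic lower bound in the Frobenius norm [7]. Self-concordance [8] makes this bound global, but the result grows only like $\sqrt m$ for large $m$. Equicorrelated cliques, which are among our extremal examples, were used for minimax bounds by Wang et al. [9]. Our node replication generalizes a three-node example of Misra et al. [10]. To our knowledge, no bound linear in $m$ was known under the hypotheses of [1] and a degree bound alone.

Section II sets up the problem. Section III states the linear bound and its consequences. Section IV gives exact values, a spectral refinement, and examples marking the limits of the results. Proofs appear in the appendices.

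**Notation:** We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, $A_S$ for the principal submatrix indexed by $S$, and $\mathbf 1$ for the all-ones vector. The symbol $\asymp$ denotes equality up to universal constant factors. Logarithms are natural.

## II. Background and problem setup

For a $p\times p$ matrix $\Theta\succ0$, let $q_\Theta=N(0,\Theta^{-1})$. Its graph has an edge $\{i,j\}$, $i\ne j$, whenever $\Theta(i,j)\neq0$. We denote the true matrix by $\Theta^*$ and its graph by $G^*$. An edge $e=\{i,j\}$ of $G^*$ is *missing* from $\Theta$ if $\Theta(i,j)=0$. Its *strength* is the absolute partial correlation
$$\rho_e:=\frac{|\Theta^*(i,j)|}{\sqrt{\Theta^*(i,i)\Theta^*(j,j)}}.$$

Put $\varphi(x):=-\log(1-x^2)$. Theorem 1 and Lemma 1 of [1] give, for every missing edge $e$,
$$KL(q_{\Theta^*}\|q_\Theta)\ge\tfrac12\varphi(\rho_e).\tag{1}$$
The main theorem of [1] is the resulting bound $\frac12\log c_{\Theta^*}$, where $\log c_{\Theta^*}:=\varphi(\min_e\rho_e)$ and the minimum is over the edges of $G^*$.

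Rescaling the variables changes neither the strengths nor the divergence. Let $P$ be $\Theta^*$ rescaled to have unit diagonal, and let $\lambda_*:=\|P\|$. If $G^*$ has maximum degree at most $\Delta$, then $\lambda_*\le\Delta+1$. The diagonal entries of $P^2\preceq\lambda_*P$ give
$$\sum_{e\ni i}\rho_e^2\le\lambda_*-1\qquad\text{for every node } i.\tag{2}$$
Throughout, $\Delta\ge1$ is an integer, $N:=\Delta+1$, and $M:=\lfloor N^2/4\rfloor$.

## III. Main results and consequences

We first give two inequalities in which every missing edge contributes its own term.

**Theorem 1.** *Let $\Theta^*,\Theta\succ0$, and let $H$ be any set of missing edges.*

*(a) If $G^*$ has maximum degree at most $\Delta$, then*
$$KL(q_{\Theta^*}\|q_\Theta)\ge\frac1{\Delta(\Delta+1)}\sum_{e\in H}\varphi\big(\min\{\rho_e,\tfrac58\}\big).$$

*(b) Choose $y_e\in[0,\rho_e]$ for $e\in H$. Let $Y$ be the symmetric matrix with $Y(i,j)=y_e\operatorname{sign}\Theta^*(i,j)$ for $e=\{i,j\}\in H$ and zeros elsewhere. Then*
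$$KL(q_{\Theta^*}\|q_\Theta)\ge\frac{\sum_{e\in H}\rho_ey_e}{2\lambda_*(\lambda_*+\|Y\|)}.$$
*In particular, $KL(q_{\Theta^*}\|q_\Theta)\ge\sum_{e\in H}\rho_e^3/(4\lambda_*^2)$.*

**Remark:** Edges outside $H$ may be arbitrarily weak, and part (b) requires no sparsity. Example 1 shows that the exponent 3 cannot be lowered.

When all edges are stronger than $5/8$, positive definiteness severely restricts the graph. Combining this restriction with part (a) yields our main result.

**Theorem 2.** *Let $\Theta^*,\Theta\succ0$. If $G^*$ has maximum degree at most $\Delta$ and at least $m\ge1$ edges are missing, then*
$$KL(q_{\Theta^*}\|q_\Theta)\ \ge\ \max\left\{1,\ \frac{m}{\binom{\Delta+1}2}\right\}\cdot\frac12\log c_{\Theta^*}.$$
*For every $\Delta$, the factor multiplying $\frac12\log c_{\Theta^*}$ is the best possible whenever $m\le\binom{\Delta+1}2$ or $m$ is a multiple of $\binom{\Delta+1}2$.*

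**Remark:** Every graph has a maximum degree, so Theorem 2 applies whenever the main theorem of [1] does. It is strictly stronger once $m>\binom{\Delta+1}2$. In the example of [1], the degree equals the number of omitted edges, which explains why no growth occurs there.

Following [1], let $\Omega_\infty(\alpha,h)$ consist of the positive definite matrices whose diagonal entries are at most $h$ and whose nonzero entries have magnitude at least $\alpha$. All strengths in this class are at least $\alpha/h$, which gives the following.

**Corollary 1.** *In the setting of Theorem 2, if $\Theta^*\in\Omega_\infty(\alpha,h)$, then*
$$KL(q_{\Theta^*}\|q_\Theta)\ge\frac{m}{\Delta(\Delta+1)}\log\frac1{1-\alpha^2/h^2}.$$

The linear bound also gives a partial recovery guarantee for the likelihood procedure of [1]. Let $\widehat\Sigma$ be the second moment matrix of $n$ independent samples from $q_{\Theta^*}$, and put $\ell_n(\Theta)=\operatorname{tr}(\widehat\Sigma\Theta)-\log\det\Theta$. Score each candidate graph by the minimum of $\ell_n$ over matrices $\Theta\succ0$ supported on that graph with $\|\Theta\|_F\le\gamma$. Let $\widehat G$ have the lowest score.

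**Corollary 2.** *Suppose that $G^*$ is a candidate, has at least one edge, and has maximum degree at most $\Delta$. Suppose also that each candidate has at most $s$ edges, that $\|\Theta^*\|_F\le\gamma$, and that $n\ge\log p$. With probability at least $1-1/p$, the number of true edges absent from $\widehat G$ is at most*
$$\frac{C\Delta(\Delta+1)}{\log c_{\Theta^*}}\,\gamma\,\|(\Theta^*)^{-1}\|\sqrt{\frac{(p+2s)\log p}{n}},$$
*where $C$ is a universal constant.*

**Remark:** Take $\gamma^2\asymp s\asymp p$ with the other parameters fixed. With the single-edge bound, this argument is informative only when $n$ is at least of order $p^2\log p$. Corollary 2 shows that only $o(p)$ edges are lost once $n/\log p\to\infty$. This is a statement about the likelihood score; dedicated methods recover the graph exactly from $O(\log p)$ samples [10].

## IV. Extensions and counterexamples

The constant in Theorem 2 is optimal among constants valid for all edge strengths. We now fix the strength.

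Let $L_\Delta(m,\rho)$ be the infimum of $KL(q_{\Theta^*}\|q_\Theta)$ over all dimensions and all pairs for which $G^*$ has maximum degree at most $\Delta$, all true edges have strength at least $\rho$, and at least $m$ edges are missing. Let $t(N,k)$ be the number of edges of the balanced complete $k$-partite graph on $N$ nodes, and define
$$F_k(\rho):=k\log(1+(k-2)\rho)-(k-1)\log(1+(k-1)\rho)-\log(1-\rho).$$
Note that $F_2=\varphi$ and $t(N,2)=M$.

**Theorem 3.** *Let $m\ge1$ and $\rho\in(0,1)$.*

*(a) We have*
$$(1-15\rho^{2/3})\,\frac mM\cdot\frac{\varphi(\rho)}2\ \le\ L_\Delta(m,\rho)\ \le\ \Big\lceil\frac mM\Big\rceil\frac{\varphi(\rho)}2 .$$
*If $\rho\le(4\Delta)^{-8}$, the factor $1-15\rho^{2/3}$ may be replaced by $1$. The two bounds then coincide whenever $M$ divides $m$.*

*(b) If $\rho>1/\sqrt2$, then*
$$L_\Delta(m,\rho)=\frac12\min\Big\{\sum_jF_{k_j}(\rho):\ \sum_jt(N,k_j)\ge m\Big\},$$
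*where the minimum is over finite sequences of integers $2\le k_j\le N$.*

A few nodes of high degree can make these bounds pessimistic. Let $L_{\Delta,\lambda}(m,\rho)$ be the same infimum under the additional constraint $\lambda_*\le\lambda$. This constraint is vacuous when $\lambda=\Delta+1$.

**Theorem 4.** *Let $m\ge1$, $\rho\in(0,1)$, and $2\le\lambda\le\Delta+1$. Put*
$$\mu:=\Big\lceil\frac m{\lambda^2}\Big\rceil,\qquad\beta:=\min\Big\{\sqrt\mu,\ \frac\Delta\lambda,\ \frac1{\rho^2}\Big\},\qquad\Phi:=\frac{\mu\,\varphi(\rho)}{1+\rho\beta}.$$
*Then $\Phi/8\le L_{\Delta,\lambda}(m,\rho)\le536\,\Phi$.*

**Remark:** By (2), the degree constraint is vacuous when $\Delta\ge\lambda/\rho^2$. For such $\Delta$ and for $\rho\le1/2$, there are four regimes:
$$L_{\Delta,\lambda}(m,\rho)\asymp\begin{cases}\rho^2,& m\le\lambda^2,\\ m\rho^2/\lambda^2,&\lambda^2\le m\le\lambda^2/\rho^2,\\ \sqrt m\,\rho/\lambda,&\lambda^2/\rho^2\le m\le\lambda^2/\rho^4,\\ m\rho^3/\lambda^2,& m\ge\lambda^2/\rho^4.\end{cases}$$
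The lower bound in the first regime is that of [1]. The lower bounds in the middle two also follow from the curvature arguments of [7], [8]. Those arguments miss the return to linear growth.

The next example is responsible for the last two regimes.

**Example 1.** Let $k$ be a power of two with $\rho\sqrt k\le1/2$. Let $W$ be a $k\times k$ Hadamard matrix, negated if necessary so that at least half of its entries equal $-1$. Set
$$\Theta^*=\begin{bmatrix}I&\rho W\\ \rho W^T&I\end{bmatrix},\qquad\Theta=\Theta^*+\rho\mathbf 1\mathbf 1^T.$$
The eigenvalues $1\pm\rho\sqrt k$ of $\Theta^*$ lie in $[\frac12,\frac32]$, all strengths equal $\rho$, and $m\ge k^2/2$ edges are missing. With $x=\rho\mathbf 1^T(\Theta^*)^{-1}\mathbf 1\le4\rho k$, we have
$$KL(q_{\Theta^*}\|q_\Theta)=\tfrac12\big(x-\log(1+x)\big)\le2\rho k.$$
When $\rho\sqrt k=1/2$, this is at most $16m\rho^3$. Hence a bounded condition number does not guarantee a separation of order $m\rho^2$.

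**Example 2.** The order of the arguments in Theorem 2 matters. Let $\Theta^*$ consist of $m$ diagonal $2\times2$ blocks with unit diagonal and off-diagonal entry $-\rho$, and let $\Theta=\Theta^*+\rho\mathbf 1\mathbf 1^T$. Then $\Delta=1$ and all $m$ edges are missing, yet
$$KL(q_\Theta\|q_{\Theta^*})\le\tfrac12\log\Big(1+\frac{2m\rho}{1-\rho}\Big).$$

## V. Discussion

For sparse Gaussian models, the costs of omitted edges accumulate. A fit within KL divergence $\delta$ of the truth retains all but $\Delta(\Delta+1)\delta/\log c_{\Theta^*}$ true edges, regardless of the dimension.

For $(4\Delta)^{-8}<\rho\le1/\sqrt2$, we have determined $L_\Delta(m,\rho)$ up to universal constants, but not exactly. We expect the exact form of Theorem 3(a) to hold for all $\rho$ below a universal threshold. It would also be interesting to find the optimal dependence on the degree for Ising models.

## Appendix A. Proof of Theorem 1

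Except in Appendix C, we rescale so that $\Theta^*$ has unit diagonal. Let $f(t)=t-1-\log t$, which is convex and nonnegative, and write
$$D(A,B):=2KL(q_A\|q_B)=\operatorname{tr}f(A^{-1/2}BA^{-1/2}).$$
Put $D=D(\Theta^*,\Theta)$ and $T=(\Theta^*)^{-1/2}\Theta(\Theta^*)^{-1/2}$. The columns $v_i$ of $(\Theta^*)^{1/2}$ are unit vectors, and
$$v_i^Tv_j=\Theta^*(i,j),\qquad v_i^TTv_j=\Theta(i,j),\qquad D=\operatorname{tr}f(T).$$
For a convex function $g$ and a unit vector $u$, Jensen's inequality gives
$$u^Tg(T)u\ge g(u^TTu).\tag{3}$$

We need two lemmas. The first is a form of Peierls' trace inequality, and the second uses the classical duality of covariance selection [11].

**Lemma 1.** *If $S_1,S_2,\dots$ are disjoint node sets with no edge of $G^*$ between different sets, then $D\ge\sum_jD(\Theta^*_{S_j},\Theta_{S_j})$.*

*Proof.* The spaces $\operatorname{span}\{v_i:i\in S_j\}$ are mutually orthogonal. The compression of $T$ to the $j$th space has the same eigenvalues as $(\Theta^*_{S_j})^{-1}\Theta_{S_j}$. Take orthonormal eigenbases of these compressions and extend their union to an orthonormal basis of $\mathbb R^p$. Compute $\operatorname{tr}f(T)$ in this basis, and use (3) and $f\ge0$. ∎

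Passing to principal submatrices preserves the strength of each remaining edge and whether it is missing. Hence lower bounds that are sums over missing edges need only be proved for connected $G^*$.

**Lemma 2.** *Let $Y$ be symmetric and supported on missing edges, and let $Z=(\Theta^*)^{1/2}Y(\Theta^*)^{1/2}$. If $\operatorname{tr}Z\ge\sigma$, $\operatorname{tr}Z^2\le a\sigma$, and $\|Z\|\le b$, with $a>0$, then $D\ge\sigma/(2(a+b))$.*

*Proof.* Let $t=1/(a+b)$, so that $I+tZ\succeq atI$. Since $\operatorname{tr}(ZT)=\operatorname{tr}(Y\Theta)=0$,
$$0\le\operatorname{tr}f\big(T^{1/2}(I+tZ)T^{1/2}\big)=D-\log\det(I+tZ).$$
If $1+z\ge at$, then $z-\log(1+z)=\int_0^z\frac{x}{1+x}\,dx\le z^2/(2at)$. Therefore
$$D\ge t\sigma-\frac{t^2a\sigma}{2at}=\frac{t\sigma}2.\qquad∎$$

**Part (b).** Take $\sigma=2\sum_H\rho_ey_e$. Then $\operatorname{tr}Z=\sigma$, $\operatorname{tr}Z^2\le\lambda_*^2\|Y\|_F^2\le\lambda_*^2\sigma$, and $\|Z\|\le\lambda_*\|Y\|$. Lemma 2 gives the first claim. For the second, take $y_e=\rho_e^2$. By (2), the absolute row sums of $Y$ are at most $\lambda_*$, so $\|Y\|\le\lambda_*$.

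**Part (a) for $\Delta\le2$.** The case $\Delta=1$ follows from Lemma 1 and (1). For $\Delta=2$, we prove $D\ge\frac13\sum_H\varphi(\rho_e)$ when $G^*$ is a path or a cycle. For a triangle, this follows from (1).

Call an induced path with one or two edges a *block*. For a block $S$, the quantity $D(\Theta^*_S,\Theta_S)$ is at least the sum of $\varphi(\rho_e)$ over its missing edges. For one missing edge this is (1). If both edges are missing, with strengths $x$ and $y$, the middle variable is independent of the other two under $q_{\Theta_S}$. The divergence is then at least the corresponding mutual information under $q_{\Theta^*_S}$, so
$$D(\Theta^*_S,\Theta_S)\ge-\log(1-x^2-y^2)\ge\varphi(x)+\varphi(y).$$

For a path, group the edges by position modulo 3, apply Lemma 1 to each group, and average. A cycle of length $\ell\ge4$ contains disjoint, mutually nonadjacent blocks covering at least $\ell/3$ edges. Indeed, use $\ell/3$ single edges if $3\mid\ell$, and otherwise use one two-edge block and $\lfloor\ell/3\rfloor-1$ single edges. Apply Lemma 1 and average over rotations.

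**Part (a) for $\Delta\ge3$.** For an edge $e=\{i,j\}$ of $G^*$ with strength $x$ and sign $s=\operatorname{sign}\Theta^*(i,j)$, define the unit vectors
$$u_{e,\pm}=\frac{v_i\pm sv_j}{\sqrt{2(1\pm x)}},$$
and let $U_{e,\pm}=u_{e,\pm}u_{e,\pm}^T$. Then
$$\begin{aligned}v_iv_i^T+v_jv_j^T&=(1+x)U_{e,+}+(1-x)U_{e,-},\\ s(v_iv_j^T+v_jv_i^T)&=(1+x)U_{e,+}-(1-x)U_{e,-}.\end{aligned}\tag{4}$$

We have $\Theta^*=\sum_iv_iv_i^T$ and $(\Theta^*)^2=\sum_{i,j}\Theta^*(i,j)v_iv_j^T$. For $0\le\kappa\le2$, the inequality $(I-\kappa\Theta^*)^2\succeq0$ and the degree bound therefore give
$$I\succeq\sum_{e=\{i,j\}}\Big[\frac{2\kappa-\kappa^2}{\Delta}(v_iv_i^T+v_jv_j^T)-\kappa^2\Theta^*(i,j)(v_iv_j^T+v_jv_i^T)\Big],$$
where the sum is over the edges of $G^*$. Set $\kappa=\theta/N$ with $\theta\in[0,2]$, and substitute (4). This yields
$$\binom N2I\succeq\sum_e\sum_\pm\frac{1\pm\rho_e}2\Big[\theta(2-\theta)+\frac\Delta N\theta^2(1\mp\rho_e)\Big]U_{e,\pm}.$$
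All coefficients are nonnegative, and $\Delta/N\ge3/4$. Taking $\theta=4/3$ and $\theta=2$, respectively, we obtain
$$\sum_{e\in H}a(\rho_e)U_{e,+}\preceq\binom N2I,\qquad\sum_{e\in H}b(\rho_e)U_{e,-}\preceq\binom N2I,\tag{5}$$
where
$$a(x)=\frac{(1+x)(10-6x)}9,\qquad b(x)=\frac32(1-x^2).$$

Write $f=f_-+f_+$, with $f_-(t)=f(\min\{t,1\})$ and $f_+(t)=f(\max\{t,1\})$. Both parts are convex and nonnegative. Take the trace of the first inequality in (5) against $f_-(T)$, and of the second against $f_+(T)$. By (3),
$$\binom N2D\ge\sum_{e\in H}\Big[a(\rho_e)f_-(u_{e,+}^TTu_{e,+})+b(\rho_e)f_+(u_{e,-}^TTu_{e,-})\Big].$$
Fix $e\in H$ with strength $x$, and put $a=a(x)$, $b=b(x)$, and $r=(1-x)/(1+x)$. Since $v_i^TTv_j=0$, identity (4) shows that the term for $e$ equals
$$V=af_-(rt)+bf_+(t)$$
for some $t>0$. It remains to prove $V\ge\varphi(\min\{x,5/8\})$.

*Case $x\le5/8$.* Here $a\ge10/9$ and $b\ge10/11$, so $1/a+z/b\le1+z$ for $z\in[0,1]$. The convex function $t\mapsto V$ is minimized at $t=(a+b)/(ar+b)\in[1,1/r]$. Hence
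$$V\ge(a+b)\log\frac{ar+b}{a+b}-a\log r=\int_r^1\frac{(1-z)\,dz}{z(1/a+z/b)}\ge\int_r^1\frac{(1-z)\,dz}{z(1+z)}=\varphi(x).$$

*Case $x>5/8$.* Tangent lines give $f_-(y)\ge\log(1+z)-zy$ for $z\ge0$, and $f_+(y)\ge\log(1-z')+z'y$ for $0\le z'<1$. Choose $z=(1+x)/a$ and $z'=(1-x)/b$. The terms containing $t$ cancel, leaving
$$V\ge a\log\Big(1+\frac{1+x}a\Big)+b\log\Big(1-\frac2{3+3x}\Big).$$
The first term increases in $a$ and in $x$, viewed as separate variables. The second term, with $b=b(x)$, increases in $x$.

For $x\in[\frac58,\frac34]$ we have $a\ge1.06$, so
$$V\ge1.06\log\Big(1+\frac{1.625}{1.06}\Big)+\frac{117}{128}\log\frac{23}{39}>0.985-0.483>\frac12.$$
For $x\in[\frac34,1)$ we have $a\ge\frac89$, so
$$V\ge\frac89\log\frac{95}{32}+\frac{21}{32}\log\frac{13}{21}>0.967-0.315>\frac12.$$
Since $\varphi(5/8)=\log(64/39)<1/2$, the proof is complete. ∎

## Appendix B. Proof of Theorem 2

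We first compute the cost of a missing clique.

**Lemma 3.** *Let $k\ge2$ and $\rho\ge1/2$. Let $A\succ0$ be a $k\times k$ matrix whose graph is complete, with all strengths at least $\rho$, and let $B\succ0$ be diagonal. Then $D(A,B)\ge F_k(\rho)$. Equality holds for $A=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ and a suitable multiple $B$ of $I$.*

*Proof.* Normalize $A$ to have unit diagonal, and change signs of variables so that its first row is positive. If $A(j,l)<0$, the quadratic form of $A$ at the vector with entries $1,-1,-1$ in positions $1,j,l$ is at most $3-6\rho\le0$. This is impossible, so all entries are positive.

Now rescale so that $B=I$, and put $\xi_i=\sqrt{A(i,i)}$. Let $s_1\ge\dots\ge s_k$ be the eigenvalues of $A$. Then
$$s_1\operatorname{tr}A\ge\xi^TA\xi\ge\rho(\operatorname{tr}A)^2+(1-\rho)\sum_i\xi_i^4\ge\frac{1+(k-1)\rho}k(\operatorname{tr}A)^2.$$
Thus the average of $s_2,\dots,s_k$ is at most $rs_1$, where $r=(1-\rho)/(1+(k-1)\rho)$.

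We have $D(A,B)=\sum_jg(s_j)$, where $g(s)=f(1/s)$. The function $g_-(s)=g(\min\{s,1\})$ is convex, nonincreasing, and at most $g$. With $s=\min\{s_1,1/r\}$, Jensen's inequality gives
$$D(A,B)\ge g(s_1)+(k-1)g_-(rs_1)\ge g(s)+(k-1)g(rs).$$
The last expression is minimized at $s=(1+(k-2)\rho)/(1-\rho)$, where it equals $F_k(\rho)$. A suitable multiple of $(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ has exactly the eigenvalues $s,rs,\dots,rs$, which gives equality. ∎

**The lower bound.** Let $\rho=\min_e\rho_e$. By (1) and Lemma 1, it suffices to prove
$$D\ge m\varphi(\rho)\Big/\binom N2$$
for a connected graph on $p$ nodes with strengths at least $\rho$ and exactly $m\ge1$ missing edges. For $\rho\le5/8$ this follows from Theorem 1(a). For $m\le\binom N2$, and in particular for complete $G^*$, it follows from (1).

Assume therefore that $\rho>5/8$ and that $G^*$ is not complete. Positive definiteness has three consequences.

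- The graph contains an induced path on three nodes. The corresponding determinant is at most $1-2\rho^2$, so $\rho^2<1/2$.
- There is no induced star with three leaves, since its determinant would be at most $1-3\rho^2<0$.
- There is no induced path on four nodes. After sign changes making its three off-diagonal entries negative, the quadratic form at $(5,8,8,5)$ would be at most $178-288\rho<0$.

Seinsche's theorem [12] states that a graph on at least two nodes with no induced four-node path is disconnected or has a disconnected complement. Hence the complement of $G^*$ has a component $S$ with $|S|\le p/2$. Every node of $S$ is adjacent in $G^*$ to every node outside $S$, so $S$ contains no three mutually nonadjacent nodes.

If $|S|\ge2$, Seinsche's theorem shows that $G^*$ restricted to $S$ is disconnected, so it is a disjoint union of two cliques. A node of the larger clique then has at most $p/4$ non-neighbors. If $|S|=1$, its node has none. In both cases $\Delta\ge p-1-p/4$, so
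$$p\le\frac{4N}3,\qquad m\le\frac{p\Delta}2\le\frac43\binom N2.$$
It is now enough to show that either $D\ge\frac43\varphi(\rho)$ or $m\le\binom N2$.

If two missing edges form an induced path of $G^*$, then $D\ge2\varphi(\rho)$ by Lemma 1 and the bound for blocks in Appendix A.

If three missing edges form a triangle, then $D\ge F_3(\rho)$ by Lemmas 1 and 3. Since $\frac12<\rho<\frac1{\sqrt2}$,
$$3F_3(\rho)-4\varphi(\rho)=\log\Big[(1-\rho^2)\Big(1+\frac{\rho^2}{1+2\rho}\Big)^6\Big]\ge\log\Big[\frac12\Big(\frac98\Big)^6\Big]>0.$$

In the remaining case we use the degree-sum argument from the proof of Mantel's theorem [13]. Let $h_i$ count the missing edges at $i$, and let $\{i,j\}$ be missing. Each of the other $h_i-1$ nodes joined to $i$ by a missing edge is joined to $j$ by a true edge that is not missing. Hence $h_i+h_j\le N$. Summing over the missing edges gives
$$\frac{4m^2}p\le\sum_ih_i^2\le mN.$$
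Thus $m\le pN/4\le N^2/3\le\binom N2$, where the last step uses $N\ge3$.

**Optimality.** Take $j$ disjoint copies of the extremal pair in Lemma 3, with $k=N$. They have $j\binom N2$ missing edges, divergence $jF_N(\rho)/2$, and $\log c_{\Theta^*}=\varphi(\rho)$. Finally, $F_N(\rho)/\varphi(\rho)\to1$ as $\rho\to1$. ∎

## Appendix C. Proof of Corollary 2

Let $\Sigma^*=(\Theta^*)^{-1}$ and $\ell=\mathbb E\ell_n$. By Bernstein's inequality and a union bound, with probability at least $1-1/p$ all entries of $\widehat\Sigma-\Sigma^*$ have magnitude at most $C\|\Sigma^*\|\sqrt{(\log p)/n}$. The absolute entries of any feasible $\Theta$ sum to at most $\gamma\sqrt{p+2s}$. Therefore, for all feasible $\Theta$,
$$|\ell_n(\Theta)-\ell(\Theta)|\le\delta:=C\gamma\|\Sigma^*\|\sqrt{\frac{(p+2s)\log p}n}.$$
Let $\widehat\Theta$ attain the score of $\widehat G$. Since $\ell_n(\widehat\Theta)\le\ell_n(\Theta^*)$,
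$$2KL(q_{\Theta^*}\|q_{\widehat\Theta})=\ell(\widehat\Theta)-\ell(\Theta^*)\le2\delta.$$
Every true edge absent from $\widehat G$ is missing from $\widehat\Theta$, so Theorem 2 gives the result. ∎

## Appendix D. Proof of Theorem 3

The upper bounds come from replacing each node by a group of nearly identical nodes.

**Lemma 4.** *Let $A,B\succ0$ be $k\times k$ matrices, where $A$ has unit diagonal. Replace node $i$ by a group of $n_i\ge1$ nodes, and let $R$ be the node-by-group incidence matrix. For small $\eta>0$, the matrices*
$$A_\eta=R(A-\eta I)R^T+\eta I,\qquad B_\eta=R(B-\eta I)R^T+\eta I$$
*are positive definite. Their entries between distinct groups $i,j$ are $A(i,j)$ and $B(i,j)$. The matrix $A_\eta$ has unit diagonal, strengths $1-\eta$ within groups, and norm at most $\|A\|\max_in_i$. Moreover, $D(A_\eta,B_\eta)\to D(A,B)$ as $\eta\to0$.*

*Proof.* All claims except the limit follow from the formulas and from $J:=R^TR=\operatorname{diag}(n_i)$. Both matrices preserve the range of $R$ and equal $\eta I$ on its orthogonal complement, which therefore contributes nothing to $D(A_\eta,B_\eta)$. In the orthonormal basis given by the columns of $RJ^{-1/2}$, their restrictions to the range converge to $J^{1/2}AJ^{1/2}$ and $J^{1/2}BJ^{1/2}$. The limit follows from scale invariance. ∎

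**Part (b).** If $\{i,j\}$ and $\{i,l\}$ are true edges, then $|v_j^Tv_l|\ge\rho^2-(1-\rho^2)>0$. Hence $G^*$ is a disjoint union of cliques, each with at most $N$ nodes.

In the $j$th clique containing missing edges, let $k_j$ be the size of the largest node set all of whose pairs are missing. Turán's theorem [13] states that a graph on at most $N$ nodes with no clique of size $k+1$ has at most $t(N,k)$ edges. Thus $m\le\sum_jt(N,k_j)$. Lemmas 1 and 3 give $D\ge\sum_jF_{k_j}(\rho)$.

Conversely, apply Lemma 4 to the extremal pair of Lemma 3, using $k_j$ balanced groups of total size $N$. This produces $t(N,k_j)$ missing edges, with $D\to F_{k_j}(\rho)$. Taking the direct sum over $j$ proves equality.

**Part (a), upper bound.** The pair
$$A=\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix},\qquad B=(1-\rho^2)I\tag{6}$$
has $D(A,B)=\varphi(\rho)$. Apply Lemma 4 with group sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, and take $\lceil m/M\rceil$ disjoint copies.

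**Part (a), lower bound.** By Lemma 1, we may assume that $G^*$ is connected and has exactly $m\ge1$ missing edges. Put $\varepsilon=\rho^{2/3}$. We may also assume $\varepsilon<1/15$, since the claim is otherwise trivial.

Let $H_0$ be the set of missing edges of strength at most $\varepsilon$, and put $m_0=|H_0|$ and $m_1=m-m_0$. Theorem 1(a) and the inequality $\Delta N\le4M$ give
$$m_1\le2MD/\varepsilon^2.\tag{7}$$

Let $h_i$ be the degree of $i$ in $H_0$. Let $K_i$ consist of $i$ and its neighbors along true edges outside $H_0$. Since $h_i+|K_i|\le N$,
$$h_i|K_i|\le M.\tag{8}$$
Put $Q(i,k)=|\Theta^*(i,k)|$ for $k\in K_i$, and $Q(i,k)=0$ otherwise. An *arc* is an ordered pair $(i,j)$ with $\{i,j\}\in H_0$. Define a symmetric nonnegative matrix indexed by arcs by
$$\Gamma\big((i,j),(k,l)\big)=Q(i,k)\,Q(j,l).$$
If $H_0$ is empty, set $\|\Gamma\|=0$.

**Lemma 5.** *We have $\|\Gamma\|\le M$. If $m_0>M$, then $\|\Gamma\|^2\le M^2-1/(25\Delta)$.*

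*Proof.* For an arc $(i,j)$, let
$$\tau(i,j)=\sum_{\text{arcs }(k,l)}\frac{Q(i,k)Q(j,l)}{h_k}.$$
Only nodes $k\in K_i$ contribute, and each contributes at most 1. By (8), $\tau(i,j)\le|K_i|\le M/h_i$.

Call $(i,j)$ *tight* if every $k\in K_i$ has $h_k\ge1$, has $Q(i,k)\ge0.9$, and has all its $H_0$-neighbors in $K_j$. If $(i,j)$ is not tight, some $k\in K_i$ contributes at most $1-1/(10\Delta)$.

Let $w(i,j)=1/h_i+1/h_j\in(0,2]$. Then $(\Gamma w)(i,j)=\tau(i,j)+\tau(j,i)$. Hence the vector $g=Mw-\Gamma w$ is nonnegative, and $g(i,j)\ge1/(10\Delta)$ unless both $(i,j)$ and $(j,i)$ are tight.

A symmetric nonnegative matrix $X$ satisfying $Xw\le cw$ for a positive vector $w$ has norm at most $c$ (the Schur test). This proves $\|\Gamma\|\le M$. For the second claim, note that $M^2w-\Gamma^2w=Mg+\Gamma g$. Since $w\le2$, it suffices to show that every entry of $Mg+\Gamma g$ is at least $0.081/\Delta$ when $m_0>M$.

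Suppose that the entry at $(i,j)$ is smaller. Then $(i,j)$ and $(j,i)$ are tight. Every arc $(k,l)\in K_i\times K_j$ has $\Gamma((i,j),(k,l))\ge0.81$, so it and its reverse are tight as well. Consequently, every node of $K_i\cup K_j$ is the first node of a tight arc.

If $k$ is the first node of a tight arc, then any distinct $x,y\in K_k$ satisfy
$$|v_x^Tv_y|\ge0.9^2-(1-0.9^2)>\varepsilon.$$
Thus $K_k\subseteq K_x$ for every $x\in K_k$. Applying this in both directions gives $K_k=K_i$ for all $k\in K_i$, and $K_l=K_j$ for all $l\in K_j$.

By tightness, the $H_0$-edges at $K_i$ lead to $K_j$, and conversely. So no true edge leaves $K_i\cup K_j$, and by connectivity this is the whole node set. Every edge of $H_0$ therefore meets $K_i$. By (8),
$$m_0\le\sum_{k\in K_i}h_k\le|K_i|\cdot\frac M{|K_i|}=M,$$
a contradiction. ∎

Now let $Y$ have entries $\rho\operatorname{sign}\Theta^*(i,j)$ on $H_0$ and zeros elsewhere, and define $Z$ as in Lemma 2. Then $\operatorname{tr}Z\ge2m_0\rho^2$ and $\|Z\|\le N\Delta\rho\le4\varepsilon M$. Moreover,
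$$\operatorname{tr}Z^2\le\rho^2\sum_{\text{arcs }(i,j),\,(k,l)}|\Theta^*(i,k)|\,|\Theta^*(j,l)|.$$
Each absolute row sum of $\Theta^*$ is at most $N$, and exceeds the corresponding row sum of $Q$ by at most $\varepsilon\Delta$. For fixed $(i,j)$, replacing $|\Theta^*|$ by $Q$ therefore reduces the sum over $(k,l)$ by at most $2\varepsilon\Delta N\le8\varepsilon M$. It follows that
$$\operatorname{tr}Z^2\le2m_0\rho^2\big(\|\Gamma\|+8\varepsilon M\big).$$

Lemma 2 yields $m_0\rho^2\le D(\|\Gamma\|+12\varepsilon M)$. We add (7), multiplied by $\rho^2=\varepsilon^3$, and use $\rho^2\ge(1-\rho^2)\varphi(\rho)\ge(1-\varepsilon)\varphi(\rho)$. This gives
$$(1-\varepsilon)\,m\varphi(\rho)\le D\big(\|\Gamma\|+14\varepsilon M\big).\tag{9}$$
Since $\|\Gamma\|\le M$, we obtain $D\ge(1-15\varepsilon)m\varphi(\rho)/M$, which is the general lower bound.

Finally, suppose $\rho\le(4\Delta)^{-8}$. Then $\varepsilon\le(4\Delta)^{-5}$. As $M\le\Delta^2$, this implies $15\varepsilon\le1/(50\Delta M^2)$. We verify $D\ge m\varphi(\rho)/M$ in three cases.

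- If $m_0>M$, Lemma 5 gives $\|\Gamma\|\le M(1-15\varepsilon)$, and the claim follows from (9).
- If $m_0\le M$ and $m_1=0$, the claim follows from (1).
- If $m_0\le M$ and $m_1\ge1$, then $D\ge\varepsilon^2$ by (1). Together with (7), this gives $m\le3MD/\varepsilon^2$. The claim follows because $\varphi(\rho)\le2\varepsilon^3\le\varepsilon^2/3$. ∎

## Appendix E. Proof of Theorem 4

**Lower bound.** If $\mu=1$, inequality (1) gives a divergence of at least $\Phi/2$. Suppose $\mu\ge2$, so that $\mu\lambda^2/2\le m\le\mu\lambda^2$. By (2), the actual maximum degree $\Delta_*$ of $G^*$ satisfies
$$\Delta_*\le\min\{\Delta,(\lambda-1)/\rho^2\}.$$

If $\rho^2\ge1/2$, then $\Delta_*(\Delta_*+1)\le4\lambda^2$. Theorem 2 gives
$$KL(q_{\Theta^*}\|q_\Theta)\ge\frac{m\varphi(\rho)}{4\lambda^2}\ge\frac\Phi8.$$

If $\rho^2<1/2$, apply Theorem 1(b) to a set of exactly $m$ missing edges, with $y_e=\rho$. The Frobenius norm and the row sums of $Y$ give
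$$\|Y\|\le\rho\min\{\sqrt{2m},\Delta_*\}\le\sqrt2\,\lambda\rho\beta.$$
By convexity of $-\log(1-z)$, we have $\varphi(\rho)\le(2\log2)\rho^2$. Hence
$$KL(q_{\Theta^*}\|q_\Theta)\ge\frac{\mu\rho^2}{4\sqrt2\,(1+\rho\beta)}\ge\frac{\Phi}{8\sqrt2\log2}\ge\frac\Phi8.$$

**Upper bound.** Let $r=\lfloor\lambda/2\rfloor\ge\lambda/4$.

Suppose first that $\rho\beta\le66$. Apply Lemma 4 to the pair (6), with both groups of size $r$. The true matrix has degree $2r-1\le\Delta$ and norm at most $\lambda$, and $r^2\ge\lambda^2/16$ edges are missing. Taking $16\mu$ disjoint copies gives
$$L_{\Delta,\lambda}(m,\rho)\le8\mu\varphi(\rho)\le536\,\Phi.$$

Suppose next that $\rho\beta>66$. Choose a power of two $k$ with $\beta/8<k\le\beta/4$. Then $\rho\sqrt k\le1/2$, $k^2\le\mu$, and $2rk\le\Delta$. Apply Lemma 4 to Example 1, with all groups of size $r$. The true matrix has $2rk$ nodes, norm at most $3r/2\le\lambda$, and strengths at least $\rho$. At least $r^2k^2/2\ge\lambda^2k^2/32$ edges are missing, and the limiting divergence is at most $2\rho k$.

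Taking $\lceil32\mu/k^2\rceil\le33\mu/k^2$ disjoint copies, we obtain
$$L_{\Delta,\lambda}(m,\rho)\le\frac{66\mu\rho}k\le\frac{528\,\mu\varphi(\rho)}{\rho\beta}\le536\,\Phi.\qquad∎$$
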